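# Limits of Under-sampling for Semiparametric Logistic Regression with Rare Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear logistic regression with rare events, Wang (2020) proved that the number of cases determines the convergence rate, and that keeping a diverging number of controls per case preserves full efficiency. He conjectured that these conclusions extend to general models. This paper determines how far they extend to logistic regression on a binary exposure and an $s$-smooth function of $d$ other covariates. They hold for $s\ge d/4$ and fail for $s<d/4$. In the latter range, let $N$ be the expected number of cases among $n$ observations, and let $K=N^{d/(4s)}$. Efficient estimation from $m$ independently sampled controls is possible if and only if $m/K\to\infty$. We then allow an arbitrary reduction of the controls that does not look at the covariates of the cases. When the full data permit efficient estimation, $B$ bits suffice if and only if $B/(K/\sqrt N+K^2/n)\to\infty$. By contrast, any diverging number of matched controls per case suffices.

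## 1 Introduction

When cases are rare, most controls are usually discarded before a model is fitted. Is this still harmless when the effect of interest must be adjusted flexibly for other covariates? If random sampling loses something, can a better selection or summary of the controls avoid the loss? This paper gives necessary and sufficient conditions for both questions.

Owen (2007) found the limit of logistic regression as the number of controls diverges. Wang (2020) let the number of cases diverge as well. He obtained the rate $N^{-1/2}$, showed that $m$ uniformly sampled controls are as good as all of them if $m/N\to\infty$, and conjectured that such conclusions hold for rare events data in general. Later results support the conjecture for nonlinear parametric log odds (Wang, Zhang and Wang, 2021), other links (Chen et al., 2025) and sparse models (Wang et al., 2026). Nonuniform sampling, as in Fithian and Hastie (2014), can reduce the variance when $m/N$ stays bounded.

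For balanced data, smoothness $d/4$ is a familiar boundary for root-$n$ estimation (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008, 2009). For unbalanced data, Abadie and Imbens (2006) showed that the bias of a matching estimator is negligible if one group is polynomially larger than the other. Bit constraints have been studied for function estimation (Zhu and Lafferty, 2015; Acharya et al., 2021) and for correlations between paired observations (Hadar et al., 2019). To our knowledge, the amount of control data that must be retained for efficient semiparametric estimation has not been determined. Our findings are as follows.

- With $m\ge N$ sampled controls, the minimax rate is $N^{-1/2}+(Nm)^{-2s/(4s+d)}$. Under-sampling can destroy root-$N$ consistency while preserving almost all of the Fisher information.
- For $s<d/4$, we find the exact order of the efficiency threshold over all reductions that are blind to the cases. It can be smaller than the sampling threshold by a factor $\sqrt N$, but it is polynomially larger than $N$ whenever $s<d/6$.
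- Matching controls to cases restores the condition $m/N\to\infty$.

Section 2 introduces the model and the minimax rate. Section 3 gives the two efficiency thresholds, and Section 4 treats matching. Section 5 compares the thresholds numerically, and Section 6 lists open questions. Proofs are in the Appendix.

## 2 Model setup and assumptions

Let $(x_i,w_i,y_i)$, $i=1,\dots,n$, be i.i.d., with exposure $x\in\{0,1\}$, covariates $w\in[0,1]^d$, and

$$
\Pr(y=1\mid x,w)=\frac{e^{\alpha+\beta x+g(w)}}{1+e^{\alpha+\beta x+g(w)}}. \tag{1}
$$

The target is $\beta$, and $g$ is unknown. We use the rare events regime

$$
\rho=\Pr(y=1)\to0,\qquad N=n\rho\to\infty .
$$

The number of cases $n_1$ then satisfies $n_1/N\to1$ in probability. The sequence $\rho$ is treated as given.

Let $f_{yx}(w)$ be the density of $(x,w)$ given $y$. Model (1) is equivalent to

$$
f_{11}f_{00}=e^{\beta}f_{10}f_{01}. \tag{2}
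$$

Fix $s>0$ and $L\ge4$, and put $\ell=\lceil s\rceil-1$. Let $\|h\|_s$ be the maximum of the supremum norms of the derivatives of $h$ of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. The parameter space $\mathcal F$ consists of all $f=(f_{yx})$ that satisfy (2) for some $\beta$ and

$$
f_{yx}\ge1/L,\qquad \|f_{yx}\|_s\le L. \tag{3}
$$

We may take $\alpha=\log\{\rho/(1-\rho)\}$, and then $\beta$ and $g$ are bounded. Thus every conditional event probability is of order $\rho$, and tails of the covariates play no role.

Define

$$
V=\big[\mathbb E\{\operatorname{Var}(x\mid w,y=1)\mid y=1\}\big]^{-1},\qquad K=N^{d/(4s)}.
$$

The variance $V$ is Wang's full-data variance for the coefficient of $x$, with linear adjustment for $w$ replaced by arbitrary adjustment. We call $\hat\beta$ *efficient* if

$$
\sup_{f\in\mathcal F}\sup_t\Big|\Pr\big\{\sqrt{N/V}\,(\hat\beta-\beta)\le t\big\}-\Phi(t)\Big|\to0. \tag{4}
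$$

An *independent under-sample of size $m$* contains all cases and each control with $u_i\le\pi(x_i,w_i)$. Here the $u_i$ are i.i.d. standard uniform, $\pi$ is any prespecified function with values in $[0,1]$, and

$$
m=\frac n2\int\{\pi(0,w)+\pi(1,w)\}\,dw .
$$

The expected number of retained controls is of order $m$. Uniform under-sampling has $\pi\equiv m/n$, and $m=n$ gives the full data.

### 2.1 How much information do the controls carry

**Theorem 1.** *Let $N\le m\le n$ and $r=N^{-1/2}+(Nm)^{-2s/(4s+d)}$. There are $c,C>0$, depending only on $(s,d,L)$, such that for large $n$ every estimator based on an independent under-sample of size $m$ satisfies*

$$
\sup_{f\in\mathcal F}\mathbb E|\hat\beta-\beta|\ge c\,r,
$$

*and some estimator based on the uniform under-sample has maximum risk at most $Cr$.*

*Moreover, if $m/K\to0$, then for every sequence of such designs and estimators there is a fixed $f\in\mathcal F$ at which $\sqrt N(\hat\beta-\beta)$ is not bounded in probability.*

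**Remark 1.** For $m\asymp N$, this is the classical rate for quadratic functionals. For $s<d/4$ and $n=o(K)$, the full-data rate is $(Nn)^{-2s/(4s+d)}$, so cases and controls enter symmetrically. The last statement, in the spirit of Ritov and Bickel (1990), shows that the failure does not depend on requiring uniformity in $f$.

## 3 Efficiency thresholds for reducing the controls

### 3.1 Independent under-sampling

**Theorem 2.** *If $m/\max(N,K)\to\infty$, the uniform under-sample of size $m$ admits an efficient estimator. Conversely, if $s\le d/4$ and some independent under-sample of size $m$ admits an efficient estimator, then $m/K\to\infty$.*

**Remark 2.** Wang's condition $m/N\to\infty$ is therefore sufficient exactly when $s\ge d/4$. For $s<d/4$, take $N\ll m\ll K\ll n$. The full data admit an efficient estimator, while the under-sample admits no root-$N$ consistent one.

Fisher information does not reveal this loss. At a point with event probability $p$, uniform under-sampling multiplies the information by $\pi/\{\pi+(1-\pi)p\}$, which tends to one uniformly.

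**Remark 3.** The lower bounds allow randomized estimators, so subsequent over-sampling cannot help. They also cover pilot-based probabilities that are at most $m/n$ and are computed from the cases and the controls with $u_i\le m/n$. The retained data are then a function of a uniform under-sample.

### 3.2 Arbitrary case-blind reductions

One may instead inspect every control and store a coreset, a fitted density or a sketch. A *case-blind summary of size $B$* is a word $S$ in a binary prefix-free code, of expected length at most $B$ under every $f\in\mathcal F$. It is computed from the labels, the covariates $(x_i,w_i)$ of all controls, and an independent random seed. The estimator receives $S$, the seed, the labels and all cases.

**Theorem 3.** *Let $s<d/4$, and define*

$$
B^*=\frac{K}{\sqrt N}+\frac{K^2}{n}.
$$

*A case-blind summary of size $B$ that admits an efficient estimator exists if and only if*

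$$
n/K\to\infty\quad\text{and}\quad B/B^*\to\infty .
$$

*In addition, for $B\ge N$ and large $n$, every summary and estimator satisfy*

$$
\sup_{f\in\mathcal F}\mathbb E|\hat\beta-\beta|\ge c\,(NB)^{-2s/(2s+d)}. \tag{5}
$$

*The lower bounds hold even if the estimator also receives $w_i$ for every control.*

**Remark 4.** The first term of $B^*$ is the cost of describing fine features of the control distribution without knowing where the cases lie. The second is the cost of sampling noise in those features. Collecting more controls thus reduces the amount that must be stored, until $n$ reaches $K\sqrt N$. If $s<d/6$, then (5) rules out the root-$N$ rate for every summary of size $N^{1+o(1)}$, however large $n$ is.

**Remark 5.** Up to powers of $\log n$, $B^*$ is also the threshold for the number of controls kept by an arbitrary case-blind selection rule. Given all the controls' $w_i$, a retained control is described by $O(\log n)$ bits. Hence keeping $m$ controls on average requires $m\log n/B^*\to\infty$.

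Conversely, let $n/K\to\infty$ and take a summary of size $B^*\log n$. With probability tending to one, its length is at most $t=\lceil B^*\log^2n\rceil$. Divide the cube into $t$ equal slabs, and keep in slab $j$ one control whose exposure equals bit $j$. This succeeds with probability tending to one if $n\ge t\log^2n$. Otherwise, keep all controls. In either case $O(B^*\log^4n)$ controls suffice.

## 4 Recovering efficiency by matching

Consider the following matched design. Partition $[0,1]^d$ into equal cubes and take a pool of controls. Retain the members of the pool that share a cube with a case, together with a pilot sample of $\lfloor\log N\rfloor$ other controls.

**Theorem 4.** *If $n/K\to\infty$ and $m/N\to\infty$, the cubes and the pool can be chosen so that the matched design retains at most $m$ controls on average and admits an efficient estimator.*

**Remark 6.** The condition $n/K\to\infty$ is automatic for $s\ge d/4$. For $s<d/4$, it is necessary even for the full data. With finitely many strata, matching changes variances by constant factors (Thomas and Greenland, 1983). Here it saves a power of $N$ over every independent sampling design when $s<d/4$.

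## 5 Numerical comparison

Table 1 evaluates the formulas for Lipschitz densities ($s=1$) and $n=N^3$. Its entries are theoretical orders, not simulation results. The full data admit an efficient estimator in every row.

**Table 1.** Minimax rate at $m=N$, and the orders that must be exceeded for efficiency.

| $d$ | Rate at $m=N$ | Sampled controls | Case-blind bits | Matched controls (sufficient) |
|---|---|---|---|---|
| 5 | $N^{-4/9}$ | $N^{1.25}$ | $N^{0.75}$ | $N$ |
| 6 | $N^{-2/5}$ | $N^{1.5}$ | $N$ | $N$ |
| 8 | $N^{-1/3}$ | $N^{2}$ | $N^{1.5}$ | $N$ |
| 11 | $N^{-4/15}$ | $N^{2.75}$ | $N^{2.5}$ | $N$ |

In the last row, the term $K^2/n$ determines the number of bits.

## 6 Discussion and future research

Below smoothness $d/4$, controls are needed to remove confounding at fine spatial scales. A reduction that does not know the locations of the cases cannot concentrate on the controls that serve this purpose. Theorem 3 measures the resulting cost.

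Our procedures use a known smoothness, common to all four densities. Adaptation and unequal smoothness remain to be studied. It would also be useful to interpolate between Theorems 3 and 4 by letting the reduction see only some of the cases.

## Appendix

Constants $c,C>0$ depend only on $(s,d,L)$ unless stated otherwise. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2[0,1]^d$, TV for total variation distance, and $I(\cdot\,;\cdot)$ for mutual information in nats.

### A.1 Lemmas for the lower bounds

We use correlated perturbations of two nuisance functions, as in Robins et al. (2009). Overlapping bumps keep the target parameter constant in $w$, a device also used by Shen et al. (2020).

Call $f\in\mathcal F$ *strict* if the inequalities in (3) are strict. Fix a strict $f^\circ$, with coefficient $\beta^\circ$, case distribution $P^\circ$, and $e_0=f^\circ_{01}/(f^\circ_{00}+f^\circ_{01})$. Except in the last part of Theorem 1, we take $f^\circ_{yx}\equiv1/2$.

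Choose a smooth $\phi$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\phi^2(t-j)=1$. For an integer $q\ge1$, put

$$
k=q^d,\qquad \delta=c_0k^{-s/d},\qquad \phi_j(w)=\prod_{t=1}^d\phi(qw_t-j_t),\quad j\in\{0,\dots,q\}^d .
$$

Each set $Q_j=\{\phi_j\ne0\}$ has volume at most $2^d/k$, and each point lies in at most $2^d$ of them. Let the $\lambda_j$ be i.i.d. uniform on $[-1,1]$, and let $\psi=\sum_j\lambda_j\phi_j$. At every $w$, we have $\mathbb E\psi=0$ and $\mathbb E\psi^2=1/3$.

Write $z=(x,w)$ and $\xi=x-e_0(w)$. Under both hypotheses $\sigma\in\{0,1\}$, multiply the control density by $1+\delta\xi\psi$. Multiply the case density by $F/\bar F$, where

$$
F(z)=\frac{(1+\delta\xi\psi)\{1+\sigma(\delta\psi+\delta^2e_0/3)\}}{1+\sigma x\delta^2/3},\qquad \bar F=\int F\,dP^\circ .
$$

Then (2) holds with

$$
\beta=\beta^\circ-\sigma\log(1+\delta^2/3). \tag{A.1}
$$

Since $\|\delta\psi\|_s\le Cc_0$, the densities change by at most $Cc_0$ in $\|\cdot\|_s$ and by at most $C\delta$ in supremum norm. They are strict members of $\mathcal F$ if $c_0\le1$ is small enough, depending on $f^\circ$. Direct multiplication gives

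$$
\mathbb E_\lambda F(z)=1,\qquad |F(z)-1|\le C\delta. \tag{A.2}
$$

Let $Z$ consist of the labels, the $w_i$ of all controls, and all external randomness. It is independent of $\lambda$, because $\xi$ has conditional mean zero under the unperturbed control distribution. Let $S$ be any function of $Z$ and the exposures of the controls. The law of $(\lambda,Z,S)$ does not depend on $\sigma$. Put $\mathcal I=I(\lambda;S\mid Z)$, and let $P_\sigma$ be the joint law of $Z$, $S$ and the cases, averaged over $\lambda$. The constants in the next two lemmas do not depend on the small constant $c_0$.

**Lemma 1.**

$$
\operatorname{TV}(P_0,P_1)\le C\Big\{\frac{N\delta^2}{k}\big(\mathcal I+N\delta^2+1\big)\Big\}^{1/2}+\frac1N .
$$

*Proof.* Fix $\sigma$ and condition on the labels. Let $z_1,\dots,z_{n_1}$ be the cases, and let $H_i=(Z,S,z_1,\dots,z_{i-1})$. Let $P_*$ be the law under which $(Z,S)$ is unchanged and the cases are drawn independently from $P^\circ$. It does not depend on $\sigma$. The chain rule and $\mathrm{KL}\le\chi^2$ give

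$$
\mathrm{KL}(P_\sigma\|P_*)\le\sum_{i=1}^{n_1}\int\mathbb E\big[\mathbb E\{F(z)/\bar F\mid H_i\}-1\big]^2dP^\circ(z). \tag{A.3}
$$

The variables $F(z)$ and $F(z')$ are independent unless $w$ and $w'$ lie in a common $Q_j$. Hence $\mathbb E(\bar F-1)^2\le C\delta^2/k$. Up to a factor of two, replacing $F/\bar F$ by $F$ therefore costs at most $C\delta^2/k$ per summand.

For fixed $z$, the variable $F(z)$ depends only on the $\lambda_j$ with $w\in Q_j$. Apply Pinsker's inequality to the posterior and prior of these coordinates. By (A.2),

$$
\begin{aligned}
\mathbb E\big[\mathbb E\{F(z)\mid H_i\}-1\big]^2
&\le C\delta^2 I\big((\lambda_j)_{j:w\in Q_j};H_i\big)\\
&\le C\delta^2\sum_{j:w\in Q_j}I(\lambda_j;H_i\mid\lambda_{<j}).
\end{aligned}
$$

Here the indices have any fixed order. The second inequality holds because, for independent coordinates, conditioning on more of them can only increase each term of the chain rule. Integrating over $z$ and applying the chain rule again gives the bound $C\delta^2I(\lambda;H_i)/k$.

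Given $\lambda$, the cases are independent of each other and of $(Z,S)$. Each has mutual information at most $C\delta^2$ with $\lambda$. Thus $I(\lambda;H_i)\le I(\lambda;Z,S)+Cn_1\delta^2$, and (A.3) is at most

$$
C\frac{n_1\delta^2}{k}\{I(\lambda;Z,S)+n_1\delta^2+1\}.
$$

Apply Pinsker's inequality and the triangle inequality through $P_*$. Finally, average over the labels, using Jensen's inequality and $\Pr(n_1>2N)\le1/N$. ∎

**Lemma 2.** *(a) For an independent under-sample of size $m$, $\mathcal I\le Cm\delta^2$.*

*(b) For a summary of size $B$, $\mathcal I\le B$. If $k\le n$, then also*

$$
\mathcal I\le C\delta^2\big(Bn/k+ne^{-n/k}\big). \tag{A.4}
$$

*Proof.* (a) Given $Z$, the retained controls are determined by the exposures of those with $u_i\le\pi(0,w_i)+\pi(1,w_i)$. There are at most $Cm$ of these on average. Their exposures are conditionally independent given $(Z,\lambda)$, and each contributes at most $C\delta^2$.

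(b) The entropy of a prefix-free word is at most its expected length, so $\mathcal I\le B$.

For (A.4), we combine the quantized-score argument of Barnes, Han and Özgür (2020) with a logarithmic Sobolev bound on mutual information (see Aras et al., 2019). Let $\mu=2^{d+1}Ln/k$, which bounds the expected number of controls in any $Q_j$. Call a control *crowded* if it lies in some $Q_j$ containing more than $4\mu$ controls. A binomial variable with mean at most $\mu$ is at least $3\mu$ with probability at most $e^{-\mu}$. The expected number of crowded controls is therefore at most $Cne^{-n/k}$.

Fix $Z$. Let $S'$ consist of $S$ and the exposures of the crowded controls, and let $p_\lambda$ be its mass function, whose support does not depend on $\lambda$. The uniform law on a product of intervals $[-1,1]$ is a 1-Lipschitz image of the standard Gaussian law. It therefore inherits the inequality of Gross (1975),

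$$
\mathbb E(h^2\log h^2)-\mathbb Eh^2\log\mathbb Eh^2\le2\,\mathbb E\|\nabla h\|^2 .
$$

Apply this to $h=\sqrt{p_\lambda(s')}$ and sum over $s'$. This gives

$$
I(\lambda;S')\le\tfrac12\,\mathbb E\|\mathbb E(\Gamma\mid S',\lambda)\|^2,\qquad
\Gamma=\sum_{i:y_i=0}\frac{\delta\xi_i\boldsymbol\phi(w_i)}{1+\delta\xi_i\psi(w_i)},
$$

where $\boldsymbol\phi=(\phi_j)_j$ and $\Gamma$ is the score of all control exposures. Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ sums over the crowded controls. The summands are independent and centered given $\lambda$. Hence $\mathbb E\|\Gamma_1\|^2$ is at most $C\delta^2$ times the number of crowded controls.

For a unit vector $v$, the Cauchy–Schwarz inequality and $\|\boldsymbol\phi\|=1$ give

$$
\sum_{i\text{ not crowded}}\{v^{\mathsf T}\boldsymbol\phi(w_i)\}^2\le\sum_{i\text{ not crowded}}\ \sum_{j:w_i\in Q_j}v_j^2\le4\mu .
$$

Condition also on $\lambda$ and the crowded exposures. Hoeffding's lemma yields $\mathbb Ee^{tv^{\mathsf T}\Gamma_2}\le e^{C\mu\delta^2t^2}$. For an event $A$ of conditional probability $p$, Jensen's inequality then gives

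$$
t\,v^{\mathsf T}\mathbb E(\Gamma_2\mid A)\le C\mu\delta^2t^2+\log(1/p).
$$

Optimizing over $t$ and $v$ shows that $\|\mathbb E(\Gamma_2\mid A)\|^2\le C\mu\delta^2\log(1/p)$. Take $A$ to be each value of $S$ in turn, and average over everything. The result is $C\mu\delta^2$ times a conditional entropy of $S$, which is at most $B$. Adding the contribution of $\Gamma_1$ proves (A.4). ∎

**Lemma 3.** *Let $s\le d/4$, and suppose that an efficient estimator based on $Z$, $S$ and the cases exists. For every sufficiently large fixed $a$, the choice $q=\lceil(aK)^{1/d}\rceil$ gives $\liminf\mathcal I/(k\delta^2)\ge c$, where $c$ does not depend on $a$.*

*Proof.* We have $k/K\to a$ and $\sqrt N\delta^2\to\epsilon=c_0^2a^{-2s/d}\le1$. Since $V$ is bounded on $\mathcal F$, (4) and (A.1) imply

$$
P_0(\hat\beta\le\beta^\circ)\to\tfrac12,\qquad \liminf P_1(\hat\beta\le\beta^\circ)\ge\tfrac12+c\epsilon .
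$$

By Lemma 1,

$$
c\epsilon\le C\epsilon\liminf\Big(\frac{\mathcal I}{k\delta^2}+\frac{N+\delta^{-2}}{k}\Big)^{1/2}.
$$

As $N\le K$, the second fraction is eventually at most $2/a$. Cancel $\epsilon$ and take $a$ large. ∎

### A.2 Lemma for the upper bounds

Condition on the labels, and assume $|n_1-N|\le N^{3/4}$. The complementary event has probability at most $N^{-1/2}$. On it, and whenever too few controls are available for a construction below, we return $\hat\beta=0$.

Given estimates $\hat f_{00},\hat f_{01}$ and a weight $\omega$ with $\omega\ge c$ and $\|\omega\|_s\le C$, define

$$
\hat G_1=\frac1{n_1}\sum_{y_i=1}\omega(w_i)x_i\hat f_{00}(w_i),\qquad
\hat G_0=\frac1{n_1}\sum_{y_i=1}\omega(w_i)(1-x_i)\hat f_{01}(w_i).
$$

Their targets are $G_1=\int\omega f_{11}f_{00}$ and $G_0=\int\omega f_{10}f_{01}$. These are bounded away from zero, and $G_1=e^\beta G_0$. Let $\hat\beta=\log(\hat G_1/\hat G_0)$, after truncating both terms from below at half of that lower bound. This is a smoothed Mantel–Haenszel (1959) estimator. See Tan (2019) for related estimating equations.

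**Lemma 4.** *Suppose that the $\hat f_{0x}$ are independent of the cases and that, for all $f\in\mathcal F$, both $x$ and all $h$,*

$$
\mathbb E\|\hat f_{0x}-f_{0x}\|_2^2\le\eta,\qquad
N\,\mathbb E\langle h,\hat f_{0x}-f_{0x}\rangle^2\le\eta\|h\|_s^2 . \tag{A.5}
$$

*With $\omega=1$, we have $\mathbb E|\hat\beta-\beta|\le C\{(1+\eta)/N\}^{1/2}$. If $\eta\to0$, an efficient estimator can be formed using $\nu=\lfloor\log N\rfloor$ additional independent controls, of which only $O(\nu\log\nu)$ bits are needed.*

*Proof.* Consider the change in $\hat G_1$ caused by using $\hat f_{00}$ in place of $f_{00}$. Given $\hat f_{00}$, it has mean $\langle\omega f_{11},\hat f_{00}-f_{00}\rangle$ and variance at most $C\|\hat f_{00}-f_{00}\|_2^2/N$. Its second moment is thus at most $C\eta/N$. The same holds for $\hat G_0$. With the true densities, both averages are unbiased with variance at most $C/N$. The truncated logarithm is Lipschitz, which proves the first claim.

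For the second, put

$$
e_1=\frac{f_{11}}{f_{10}+f_{11}},\qquad \omega_f=\frac{1-e_1}{f_{00}} .
$$

Set aside $\nu$ cases. From these and the additional controls, form histograms on about $\sqrt\nu$ cubes. This needs only the cube and exposure of each control. The histograms estimate $f$ consistently in $L^2$, uniformly on $\mathcal F$. Let $\tilde f$ be their nearest point in a finite $1/\nu$-net of $\mathcal F$, and use $\omega=\omega_{\tilde f}$ with the remaining cases. Then $\omega\ge c$, $\|\omega\|_s\le C$, and $\|\omega-\omega_f\|_2\to0$ in probability, uniformly.

By (2), $xf_{00}-e^\beta(1-x)f_{01}=(x-e_1)/\omega_f$. Expanding the logarithms, conditionally on the pilot, gives

$$
\hat\beta-\beta=\frac1{G_1(n_1-\nu)}\sum_i\frac{\omega(w_i)}{\omega_f(w_i)}\{x_i-e_1(w_i)\}+o_P(N^{-1/2})
$$

uniformly on $\mathcal F$, where the sum is over the remaining cases. The summands are bounded, centered and i.i.d. Both their variance and $G_1$ converge uniformly in probability to $1/V$. The Berry–Esseen theorem gives (4). ∎

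To obtain (A.5), we use projection estimates, as in Laurent (1996). Let $\Pi_l$ be the orthogonal projection onto functions that are polynomials of degree at most $\ell$ on each of the $k_l=2^{ld}$ dyadic cubes of level $l$. These spaces are nested. The kernel $\Pi_l(w,w')$ is bounded by $Ck_l$ and vanishes unless $w$ and $w'$ share a cube. Taylor's theorem gives $\|h-\Pi_lh\|_\infty\le C\|h\|_sk_l^{-s/d}$.

From $M$ i.i.d. controls, form

$$
\hat f^{(l)}_{0x}(w)=\frac1M\sum_{i=1}^M1\{x_i=x\}\Pi_l(w,w_i). \tag{A.6}
$$

Its pointwise mean squared error is at most $C(k_l^{-2s/d}+k_l/M)$. The variance of $\langle h,\hat f^{(l)}_{0x}\rangle$ is at most $C\|h\|_s^2/M$. By orthogonality, the absolute bias of this inner product is

$$
|\langle h-\Pi_lh,f_{0x}-\Pi_lf_{0x}\rangle|\le C\|h\|_sk_l^{-2s/d}.
$$

Hence (A.5) holds with

$$
\eta=C\big\{(K/k_l)^{4s/d}+k_l^{-2s/d}+(N+k_l)/M\big\}. \tag{A.7}
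$$

### A.3 Proof of Theorem 1

*Upper bound.* A uniform under-sample has at least $m/2$ controls, except with probability $C/m$. Use $M=\lfloor m/3\rfloor$ of them and $k_l\asymp(Nm)^{d/(4s+d)}$. Lemma 4 and (A.7) give risk at most $Cr$.

*Lower bound.* First compare $f\equiv1/2$ with the alternative that changes only the cases, to $f_{1x}=\{1+(2x-1)t\}/2$, where $t=N^{-1/2}/2$. The full-data Kullback–Leibler divergence is at most $Nt^2=1/4$, and the coefficients differ by at least $2t$. Le Cam's two-point inequality gives the bound $cN^{-1/2}$.

It remains to treat $(Nm)^{-2s/(4s+d)}\ge N^{-1/2}$. Take $q=\lceil(Nm)^{1/(4s+d)}\rceil$. Then $N\delta^2\to\infty$ and $Nm\delta^4/k\le c_0^4$. For small $c_0$, Lemmas 1 and 2(a) give

$$
\operatorname{TV}(P_0,P_1)\le Cc_0^2+1/N\le1/2 . \tag{A.8}
$$

By (A.1), the maximum risk is at least $c\delta^2$, which has the required order.

*A fixed distribution.* Suppose that $m/K\to0$ and that $\sqrt N(\hat\beta-\beta)$ is bounded in probability at every $f$. Let $\mathcal F'\subset\mathcal F$ be the closure of the strict elements in supremum norm. It is a complete metric space, and it is covered by the sets

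$$
\mathcal F_j=\Big\{f\in\mathcal F':\ \Pr{}_f\big(\sqrt N|\hat\beta-\beta|\le j\big)\ge0.9\ \text{ for all }n\ge j\Big\}.
$$

Each set is closed, since $\beta$ is continuous in $f$ and, for fixed $n$, the law of the data is continuous in total variation. By Baire's theorem, some $\mathcal F_j$ contains a relative neighborhood of a strict $f^\circ$.

Construct the mixtures in (A.8) around this $f^\circ$. Since $\delta\to0$, all their components eventually belong to $\mathcal F_j$. Since $m/K\to0$, we have $\sqrt N\delta^2\to\infty$. The intervals of radius $j/\sqrt N$ around the two values in (A.1) are thus eventually disjoint. This forces $\operatorname{TV}(P_0,P_1)\ge0.8$, contradicting (A.8). ∎

### A.4 Proof of Theorem 2

If $m/\max(N,K)\to\infty$, take $M=\lfloor m/3\rfloor$ and $k_l\asymp\sqrt{Km}$. Then (A.7) tends to zero. Lemma 4 applies, with other retained controls as the pilot.

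Conversely, Lemmas 2(a) and 3 give $\liminf m/K\ge ca$ for every large $a$. ∎

### A.5 Proof of Theorem 3

*Necessity.* An estimator based on a summary is a randomized full-data estimator. Hence $n/K\to\infty$ by Theorem 2. Fix a large $a$ and apply Lemma 3. The bound $\mathcal I\le B$ gives

$$
\liminf\frac{B}{K/\sqrt N}\ge c\,a^{1-2s/d}.
$$

Since $n/k\to\infty$, we have $ne^{-n/k}=o(k)$. Thus (A.4) gives

$$
\liminf\frac{B}{K^2/n}\ge c\,a^2 .
$$

Letting $a\to\infty$ proves $B/B^*\to\infty$.

For (5), take $q=\lceil(NB)^{1/(2s+d)}\rceil$. Lemma 1, with $\mathcal I\le B$ and $N\le B$, gives $\operatorname{TV}(P_0,P_1)\le Cc_0+1/N\le1/2$. The maximum risk is therefore at least $c\delta^2$. All these arguments give $Z$ to the estimator.

*Sufficiency.* Put

$$
b=K/\sqrt N=K^{1-2s/d},\qquad R=\min(B/B^*,\,n/K,\,\log N)\to\infty .
$$

Choose levels $l_0<J$ with $k_{l_0}\asymp b/\log N$ and $k_J\asymp R^{1/4}K$. Then $J=O(\log N)$. With $M=\lfloor n/3\rfloor$, the estimates $\hat f^{(J)}_{0x}$ satisfy (A.5) with $\eta\to0$. We encode them while preserving this property. Fix $x$, drop the subscripts, and write

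$$
\hat f^{(J)}=\hat f^{(l_0)}+\sum_{l=l_0+1}^JD_l,\qquad D_l=\hat f^{(l)}-\hat f^{(l-1)}.
$$

The first term has $O(k_{l_0})$ orthonormal coordinates, each bounded by $Ck_{l_0}^{1/2}$. Store them with enough precision to make the $L^2$ error at most $1/N$. This takes $O(k_{l_0}\log N)=O(b)$ bits.

For the other terms, let

$$
\Psi_l=\Pi_l-\Pi_{l-1},\qquad \Delta_l^2=k_l^{-2s/d}+\frac{k_l}{n},\qquad B_l=\Big\lceil\frac{c_1RB^*}{(J-l+1)^2}\Big\rceil .
$$

We have $\mathbb ED_l(w)^2\le C\Delta_l^2$ at every $w$. Use the seed to draw independent uniform points $U_{l1},\dots,U_{lB_l}$ in $[0,1]^d$. Round each $D_l(U_{lt})$, independently and without bias, to an adjacent multiple $Y_{lt}$ of $\Delta_l$. Then $\mathbb EY_{lt}^2\le C\Delta_l^2$. Storing the integer $Y_{lt}/\Delta_l$ in signed unary therefore takes $O(1)$ bits on average.

The concatenated code is prefix-free. Including the pilot, its expected length is at most

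$$
C(c_1RB^*+J+b+\nu\log\nu).
$$

Since $B^*\ge b\ge\sqrt N$, this is at most $B$ for small $c_1$ and large $n$.

The estimator reconstructs $D_l$ by

$$
\tilde D_l(w)=\frac1{B_l}\sum_{t=1}^{B_l}\Psi_l(w,U_{lt})Y_{lt}.
$$

Since $\Psi_l$ is a projection and $D_l$ lies in its range, the errors $\tilde D_l-D_l$ are centered given the data. They are also conditionally independent across levels. The bounds $\|\Psi_l(\cdot,u)\|_2^2\le Ck_l$ and $\|\Psi_lh\|_\infty\le C\|h\|_sk_l^{-s/d}$ give

$$
\mathbb E\|\tilde D_l-D_l\|_2^2\le\frac{Ck_l\Delta_l^2}{B_l},\qquad
\mathbb E\langle h,\tilde D_l-D_l\rangle^2\le\frac{C\|h\|_s^2k_l^{-2s/d}\Delta_l^2}{B_l}.
$$

Because $N\le n$, we have $Nk_l^{-2s/d}\Delta_l^2\le Nk_l^{-4s/d}+k_l\Delta_l^2$. The reconstruction therefore satisfies (A.5) with

$$
\eta=o(1)+C\sum_{l=l_0+1}^J\frac{k_l\Delta_l^2}{B_l}+C\sum_{l=l_0+1}^J\frac{Nk_l^{-4s/d}}{B_l}.
$$

The sequence $k_l\Delta_l^2=k_l^{1-2s/d}+k_l^2/n$ grows geometrically. Hence the first sum is at most

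$$
\frac{Ck_J\Delta_J^2}{RB^*}\le CR^{-1/2}\to0 .
$$

The second sum is at most

$$
CJ^2Nk_{l_0}^{-4s/d}/b\le CN\,b^{-1-4s/d}\log^3N .
$$

Put $\kappa=d/(4s)>1$. Then $b^{1+4s/d}=N^{\kappa+1/2-1/(2\kappa)}$, and this exponent exceeds one. The second sum thus tends to zero as well, and Lemma 4 gives an efficient estimator. ∎

### A.6 Proof of Theorem 4

Let $K'=\max(K,N)$ and $R=\min(m/N,n/K')^{1/3}\to\infty$. Use dyadic cubes with $k_l\asymp RK'$. Take the first $M=\lceil Rk_l\rceil=o(n)$ controls as the pool and the next $\nu$ as the pilot. Then (A.7) tends to zero, so the estimator of Lemma 4 is efficient.

This estimator evaluates (A.6) only at the cases. It therefore uses only those members of the pool that share a cube with a case. Each cube has control probability at most $2L/k_l$, so the expected number of retained controls is at most

$$
2LNM/k_l+\nu=O(NR)=o(m).\qquad ∎
$$

## References

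Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.

Acharya, J., Canonne, C. L., Singh, A. V. and Tyagi, H. (2021). Optimal rates for nonparametric density estimation under communication constraints. arXiv:2107.10078.

Aras, E., Lee, K.-Y., Pananjady, A. and Courtade, T. A. (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

Chen, Y., Blanchet, J., Dembczynski, K., Nern, L. F. and Flores, A. (2025). Optimal downsampling for imbalanced classification with generalized linear models. *AISTATS*. arXiv:2410.08994.

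Fithian, W. and Hastie, T. (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. *Ann. Statist.* 42.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. *Ann. Statist.* 24.

Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. *J. Natl. Cancer Inst.* 22.

Owen, A. B. (2007). Infinitely imbalanced logistic regression. *JMLR* 8.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

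Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.

Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. arXiv:1901.09138.

Thomas, D. C. and Greenland, S. (1983). The relative efficiencies of matched and independent sample designs for case-control studies. *J. Chronic Dis.* 36.

Wang, H. (2020). Logistic regression for massive data with rare events. *ICML*. arXiv:2006.00683.

Wang, H., Zhang, A. and Wang, C. (2021). Nonuniform negative sampling and log odds correction with rare events data. *NeurIPS*. arXiv:2110.13048.

Wang, J., Wang, H., Zhang, Q. and Zhang, H. H. (2026). Scale-invariant optimal sampling for rare-events data with sparse models. arXiv:2608.22597.

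Zhu, Y. and Lafferty, J. (2015). Quantized nonparametric estimation over Sobolev ellipsoids. arXiv:1503.07368.
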